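# Learning Minimal Abstractions by Coupon Collecting

Claude

*Autonomous unpublished manuscript*

## Abstract

A static analysis with $p$ refinable components often needs only a few of them to prove a query. Liang, Tripp and Naik showed that their randomized algorithm ActiveCoarsen finds a minimal abstraction with $O(s\log p)$ expected calls to the analysis, where $s$ is the size of the largest minimal abstraction. We give a short, self-contained proof of this theorem, for the same algorithm under the same hypotheses. In every round, each component that can be removed is removed with probability at least $1/(e(s+1))$, and a union bound does the rest. The proof needs no recurrence for the running time, no concavity and no potential function. It also shows that the bound holds with high probability.

***Keywords*** minimal abstractions, monotone predicates, randomization, coupon collector

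## 1. Introduction

Many static analyses let the user decide, component by component, where to be precise. A points-to analysis, for example, may treat some call sites context-sensitively and others not. Since precision is expensive, one would like a minimal set of refined components that still proves a given query. Trying the $p$ components one at a time finds such a set, but costs $p$ runs of the analysis.

Liang, Tripp and Naik [12] proposed a faster method, ActiveCoarsen. It discards a random fraction of the current components and keeps the result if the query is still proven. Their main theorem [12, Theorem 3] says that $O(s\log p)$ runs suffice in expectation.

Their proof writes a recurrence for the expected cost from each abstraction and reduces it to a recurrence in the size of the abstraction. It then applies Jensen's inequality and solves the result. These steps use two properties of the unknown cost function: monotonicity, which is assumed, and concavity, which is asserted without proof.

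In this paper we ask a smaller question: how long can *one fixed component* remain removable? The answer is a geometric bound, which makes the theorem a coupon collector estimate. Section 2 sets up the problem, Section 3 states the theorem, and Section 4 discusses its constant and its scope. The proof takes three paragraphs (Appendix A.1) and relies on no cited result.

## 2. Problem Formulation

Let $\mathbb J$ be a set of $p$ *components*. An *abstraction* is a subset $\mathbf a\subseteq\mathbb J$. The analysis is a black box $\mathbf F$, with $\mathbf F(\mathbf a)=0$ if $\mathbf a$ proves the query and $\mathbf F(\mathbf a)=1$ otherwise. We call $\mathbf a$ *correct* if $\mathbf F(\mathbf a)=0$. As in [12], we assume that $\mathbb J$ is correct and that $\mathbf F$ is *monotone*: every superset of a correct abstraction is correct.

**Definition 1** (Minimal Abstractions). *An abstraction is* minimal *if it is correct and none of its proper subsets is correct. We write $s$ for the largest size of a minimal abstraction.*

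Every correct abstraction contains a minimal one. There may be many minimal abstractions, overlapping in any way. We take $s\ge1$, so that the parameter $e^{-1/s}$ below is defined; if $s=0$, the answer is $\emptyset$.

**Definition 2** (Removable Components). *A component $j$ is* removable *from $\mathbf a$ if $j\in\mathbf a$ and $\mathbf a\setminus\{j\}$ is correct.*

Monotonicity gives two facts.

- **(R1)** If $j$ is removable from $\mathbf b$ and $\mathbf b\subseteq\mathbf a$, then $j$ is removable from $\mathbf a$. Indeed, $\mathbf a\setminus\{j\}\supseteq\mathbf b\setminus\{j\}$.
- **(R2)** A correct abstraction that is not minimal has a removable component. Indeed, it has a correct proper subset, and any of its components outside that subset will do.

## 3. Coarsening Algorithms

Figure 1 shows ActiveCoarsen, with the tail recursion of [12] written as loops. It has a sampling phase followed by a scan. We treat the scan first.

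```
ScanCoarsen(u):
  for each component j of u:
    if F(u \ {j}) = 0:  u ← u \ {j}
  return u

ActiveCoarsen(J):
  u ← J
  while |u| > s + 1:                              [one round]
    a ← keep each component of u independently with probability α
    if F(a) = 0:  u ← a
  return ScanCoarsen(u)
```

Figure 1: The coarsening algorithms of [12]. In both, $\mathbf u$ stays correct and never grows.

### 3.1 Coarsening via Scanning

The following standard fact is also in [12, Theorem 1]. We include its proof for completeness.

**Theorem 1** (Properties of ScanCoarsen). *Given a correct $\mathbf u$, ScanCoarsen makes $|\mathbf u|$ calls to $\mathbf F$ and returns a minimal abstraction.*

*Proof.* There is one call per component, and the output is correct. A component of the output was not removable when it was examined, so by (R1) it is not removable from the output. By (R2), the output is minimal. □

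### 3.2 Coarsening via Sampling

The sampling phase has no fixed target, since an accepted sample may destroy some minimal abstractions while keeping others. This is awkward if one measures progress toward the final answer. It is harmless if one watches a single component $j$.

As long as $j$ is removable, *some* set of at most $s$ other components of $\mathbf u$ proves the query. Keeping those and dropping $j$ takes at most $s+1$ favorable coin flips, and it does not matter that the set changes from round to round. Thus $j$ behaves like a coupon that is collected with probability at least $\alpha^s(1-\alpha)$ per round. This gives the main theorem (see Appendix A.1 for the proof):

**Theorem 2** (Properties of ActiveCoarsen). *Let $\alpha=e^{-1/s}$. With probability one, ActiveCoarsen$(\mathbb J)$ terminates and returns a minimal abstraction. Its expected number of calls to $\mathbf F$ is at most*

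$$e(s+1)(\ln p+1)+s+2,$$

*which is $O(s\log p)$ for $p\ge2$. Moreover, for every $0<\delta<1$, with probability at least $1-\delta$ it makes at most $\lceil e(s+1)\ln(p/\delta)\rceil+s+1$ calls.*

The $O(s\log p)$ bound on the expectation is Theorem 3 of [12]. The high-probability bound is not stated there.

## 4. Discussion

Nothing in this section is needed for Theorem 2.

### 4.1 The Leading Constant

The theorem in [12] is stated asymptotically, but its derivation ends with the expression $es\ln p+s+1$. Theorem 2 has $e(s+1)$ in place of $es$. A separate argument recovers the smaller constant (see Appendix A.2 for the proof):

**Proposition 3** (Leading Constant). *With $\alpha=e^{-1/s}$, the expected number of calls made by ActiveCoarsen$(\mathbb J)$ is at most $es\ln p+4$.*

This is at most the expression in [12] when $s\ge3$, and exceeds it by at most two calls otherwise.

### 4.2 Refinement via Statistical Learning

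Theorem 2 of [12] states a weaker bound for a second algorithm, StatRefine. We do not reprove that statement, because it does not hold as printed.

StatRefine first draws $n$ samples, each containing every component independently with probability $\alpha$. It then permanently selects the component that occurs in the most correct samples. Let $d$ be the number of components that lie in some minimal abstraction. The statement takes $\alpha=(d/(d+1))^d$, and its proof takes $\alpha=1/(d+1)$. Both values are at most $1/2$.

Let $p=2d$, let $D$ be a uniformly random set of $d$ components, and let $\mathbf a$ be correct exactly when $D\subseteq\mathbf a$. All $n$ samples fail, except with probability at most $n2^{-d}$. The component that would be selected on receiving $n$ failures is independent of $D$, so it lies outside $D$ with probability $1/2$. Hence, for some $D$, the output is not minimal with probability at least $1/2-n2^{-d}$. For the prescribed $n=\Theta(d^2\log d)$ this tends to $1/2$, however small the fixed target error $\delta$ is.

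The guarantee sought there is success probability $1-\delta$ within $O(sd^2(\log p+\log(s/\delta)))$ calls. By our Theorem 2, ActiveCoarsen meets it without the factor $d^2$.

## 5. Related Work

The algorithm, the choice of $\alpha$ and the $O(s\log p)$ bound are due to Liang, Tripp and Naik [12]. So is the observation that a sample retains a given minimal abstraction with probability at least $\alpha^s$. Fact (R1) is the usual reason that one deletion pass suffices, as in their Theorem 1 and in Angluin's earlier procedure [1]. Our contribution is to apply that fact to the sampling phase, one component at a time. We know of no published proof for ActiveCoarsen other than the original.

The probabilistic ingredients are classical. The union bound is the textbook one for the coupon collector [14]. The estimate of $\alpha^s(1-\alpha)$ parallels the $1/(en)$ bound on the chance that an evolutionary algorithm flips one given bit out of $n$ and no other. In the language of Doerr, Johannsen and Winzen [6], the number of removable components has multiplicative drift. Doerr and Goldberg [5] obtain tail and expectation bounds for such processes by the same summation that we use. Proposition 3 uses a standard additive drift argument (see [6]) and the familiar comparison of geometric with exponential lifetimes (see, e.g., [7]).

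Finding a minimal abstraction is an instance of finding a minimal set under a monotone predicate [13]. Deterministic algorithms based on halving or binary search achieve $O(s\log p)$ calls without knowing $s$; see Junker [10], Bradley and Manna [3], and Gupta and Manoj [9]. Blanc, Koch, Lange and Tan [2] give a matching lower bound for the related certification problem in the sparse regime. The binary search analyses are short, but they concern other algorithms and do not bound the cost of ActiveCoarsen.

The closest randomized method is Kauffman's random chemistry [11], applied to power grids by Eppstein and Hines [8]. It samples nested subsets of prescribed sizes. For a single hidden set of size $s$, Buzas and Warrington [4] optimize these sizes in a continuous relaxation and obtain $e\ln\binom ps$ expected tests. Theorem 2 concerns independent sampling and an arbitrary family of minimal sets.

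## 6. Conclusion

We asked how long one component can remain removable. Once it stops being removable it never becomes so again, and until then it is discarded with probability $\Omega(1/s)$ per round. This rate accounts for the factor $s$ in the cost of ActiveCoarsen, and the union bound over components accounts for the factor $\log p$.

## A. Proofs

### A.1 The Main Theorem

*Proof of Theorem 2.* Let $T\le\infty$ be the number of rounds, and let $\mathbf u_t$ be the value of $\mathbf u$ after $t$ rounds. Put $\rho=1/(e(s+1))$. Since $\alpha^s=1/e$ and $1/\alpha=e^{1/s}\ge1+1/s$, we have $\alpha^s(1-\alpha)\ge\rho$.

Fix a component $j$. Let $R_t(j)$ be the event that $T>t$ and $j$ is removable from $\mathbf u_t$. By (R1), $R_{t+1}(j)\subseteq R_t(j)$. Condition on any outcome of the first $t$ rounds for which $R_t(j)$ holds, and choose a minimal abstraction $\mathbf m\subseteq\mathbf u_t\setminus\{j\}$. The next sample contains $\mathbf m$ and omits $j$ with probability $\alpha^{|\mathbf m|}(1-\alpha)\ge\rho$. Such a sample is correct, so it is accepted and $j$ is gone. Hence $\Pr[R_{t+1}(j)]\le(1-\rho)\Pr[R_t(j)]$, and so $\Pr[R_t(j)]\le(1-\rho)^t$.

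If $T>t$, then $\mathbf u_t$ is correct and has more than $s$ components, so by (R2) one of them is removable. A union bound gives

$$\Pr[T>t]\le p(1-\rho)^t\le p\,e^{-\rho t}. \tag{1}$$

Thus $\Pr[T>t]\le\delta$ for $t=\lceil\rho^{-1}\ln(p/\delta)\rceil$. For $t_0=\lceil\rho^{-1}\ln p\rceil$ we have $p(1-\rho)^{t_0}\le1$, and therefore

$$\mathbb E[T]=\sum_{t\ge0}\Pr[T>t]\le t_0+\sum_{i\ge0}(1-\rho)^i\le\frac{\ln p+1}{\rho}+1. \tag{2}$$

By Theorem 1, the final scan adds at most $s+1$ calls and returns a minimal abstraction. □

### A.2 The Leading Constant

*Proof of Proposition 3.* If $p\le s+1$, only the scan runs, and its $p$ calls are within the bound. Assume $p\ge s+2$.

Consider $m$ tokens, each of which survives each step independently with probability $\alpha$. Let $K(m)$ be the expected number of steps until at most one remains, with $K(m)=0$ for all integers $m\le1$. Adding a token cannot shorten this process, so $K$ is nondecreasing. Conditioning on the first step gives

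$$K(m)=1+\mathbb E\big[K(\mathrm{Bin}(m,\alpha))\big]\qquad(m\ge2). \tag{3}$$

We can realize the process by giving the tokens independent exponential lifetimes of mean $s$ and inspecting them at integer times. While $i$ tokens are alive, the mean wait for the next death is $s/i$. Rounding up to an integer time adds at most one step. So for $m\ge2$,

$$K(m)\le1+s\sum_{i=2}^m\frac1i\le1+s\big(\ln(m+1)+\gamma-1\big), \tag{4}$$

where $\gamma<0.58$ is Euler's constant.

Now consider a round of ActiveCoarsen, and let $m=|\mathbf u|-s\ge2$. Extend a minimal abstraction inside $\mathbf u$ to a set $\mathbf b\subseteq\mathbf u$ of size exactly $s$. With probability $1/e$, the sample contains $\mathbf b$ and is therefore accepted. Conditional on containing $\mathbf b$, its size minus $s$ has distribution $\mathrm{Bin}(m,\alpha)$, so by (3) the quantity $K(|\mathbf u|-s)$ falls by one in expectation. In all other cases this quantity does not increase.

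Set $\mathbf u_t=\mathbf u_T$ for $t>T$. We have shown that

$$\mathbb E\big[K(|\mathbf u_t|-s)-K(|\mathbf u_{t+1}|-s)\big]\ge\Pr[T>t]/e.$$

Summing over $t$ and using $K\ge0$ gives $\mathbb E[T]\le eK(p-s)$. By (4), the expected number of calls, including the scan, is at most

$$es\ln p+e+1+s\big(1-e(1-\gamma)\big)\le es\ln p+4,$$

because $e(1-\gamma)>1$. □
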